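# Kernel inversion for discretely observed rough processes: lower bounds and efficient reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ solve a stochastic Volterra equation on $[0,T]$ with Lipschitz coefficients, whose kernel has a singularity of order $u^{\alpha-1}$, $\alpha\in(1/2,1)$. Gloter and Yoshida recovered the semimartingale $Z$ driving $X$ from a sample with step $h$, with an error $O(h^{1/2})$, and conjectured that this rate is sharp. Under their assumptions and uniform ellipticity, we prove that no function of the sample has a better rate. For the time-integrated error, a sequential choice of the observation times does not improve the rate either. If moreover the kernel and its resolvent are equivalent at zero to the fractional ones, the conditional law of $Z_t$ given the sample is asymptotically Gaussian for $0<t<T$. This gives the exact constant in the minimal mean square error, and a linear scheme which attains it at any fixed noise level. Ellipticity cannot be dropped from the pointwise bound: in a degenerate example, the error at one given time is $O(h)$.

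## 1 Introduction

Stochastic Volterra equations with singular kernels are used to model systems with memory and rough paths. We consider the equation

$$X_t=x_0+\int_0^tK(t-s)\,dZ_s,\qquad Z_t=\varepsilon\int_0^ta(X_s)\,dB_s+\int_0^tb(X_s)\,ds, \tag{1}$$

where $K(u)$ is of order $u^{\alpha-1}$ near zero and $\varepsilon\in(0,1]$. Likelihood inference for (1) goes through the semimartingale $Z$. If $L$ is the resolvent of the first kind of $K$, then $Z=L\star(X-x_0)$, so $Z$ can be computed from a continuous record of $X$ (see [1, 3]).

Gloter and Yoshida [8] discretized this formula and used the result to estimate the drift. From the sample $(X_{jh})_{jh\le T}$ they obtain a process $Z^{(h)}$ with error $O(\varepsilon h^{1/2}+h^\alpha)$ in $\mathbf L^p$. In [8, Remark 3.2] they conjecture that the rate $h^{1/2}$ is sharp, because a sample of $X$ should not give a better approximation than a sample of $Z$. We study this question for all measurable reconstructions. We do not discuss the sampling condition required by their drift estimator.

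When $a$ is constant and $b=0$, the problem is one of linear prediction for a Gaussian process, for which general methods are classical [4, 14, 15, 16]. Lower bounds for integral functionals of a sampled Brownian motion are given in [2], and noise recovery for CARMA processes is studied in [7]. There is also a theory of lower bounds for the converse problem, where the noise is observed and the solution is approximated [5, 6, 12]. We know of no earlier lower bound for the reconstruction of $Z$ in the nonlinear model (1).

Our first result proves the conjecture when $aa^*$ is uniformly elliptic. For $t\ge h$, every function $F$ of the sample satisfies

$$\mathbb P\big(|Z_t-F|\ge c\,\varepsilon h^{1/2}\big)\ge 1/3$$

(Theorem 3.1). With $n$ sequentially chosen observations, the time-integrated error is still at least $c\,\varepsilon n^{-1/2}$ (Theorem 3.2).

Next, suppose also that $K$ and $L$ are equivalent at zero to the fractional kernels. We prove a Bernstein–von Mises theorem for $Z_t$ (Theorem 4.1), and deduce that for $0<t<T$,

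$$\inf_F\mathbb E|Z_t-F|^2=\varepsilon^2h\,\big(v_\alpha(t/h)\,\mathbb E\operatorname{tr}aa^*(X_t)+o(1)\big),$$

where $v_\alpha$ is an explicit periodic function. For fixed $\varepsilon$, this bound is attained by a linear scheme which uses neither $a$ nor $b$, and it is not attained by $Z^{(h)}$. The constant is strictly larger than the one obtained by interpolating a sample of $Z$, as expected in [8]. Although the rate does not depend on $\alpha$, the constant blows up like $\pi^{-2}(2\alpha-1)^{-2}$ as $\alpha\downarrow1/2$.

The main difficulty is to change $Z_t$ without changing any observation. A drift acting between two observation times affects the later observations through the memory. On the other hand, when $a$ is not constant, adding a deterministic bump $\psi$ to the path is in general not an absolutely continuous transformation. We show that one can add $\varepsilon\psi V$ instead, where the random amplitude $V$ solves an auxiliary Volterra equation. The new path solves (1) with an additional square integrable drift, and equals $X$ wherever $\psi$ vanishes.

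This is a coupling by change of measure, a method used for diffusions with multiplicative noise by Wang [17]. For Volterra equations, Hamaguchi [9] constructed asymptotic couplings, and Pannier [13] proved integration by parts formulae along Cameron–Martin directions. Here we need exact equality of the two paths outside a short interval.

Section 2 gives the assumptions and the results of [8] that we use. Section 3 contains the coupling and the lower bounds on the rate. Section 4 determines the exact constant. Section 5 presents a degenerate model where, at one time, sampling $X$ can be more accurate than sampling $Z$. Two technical lemmas are proved in the Appendix.

## 2 Model

Let $B$ be an $r$-dimensional Brownian motion for a filtration $(\mathcal F_t)$ satisfying the usual conditions. Fix $T>0$, $x_0\in\mathbb R^d$ and $\alpha\in(1/2,1)$, and set $\gamma=\alpha-1/2$. All kernels vanish on $(-\infty,0]$, and $\star$ denotes convolution. For $u>0$, let

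$$K_0(u)=\frac{u^{\alpha-1}}{\Gamma(\alpha)},\qquad L_0(u)=\frac{u^{-\alpha}}{\Gamma(1-\alpha)} .$$

The first two assumptions are those of [8].

**A1.** The functions $a:\mathbb R^d\to\mathbb R^{d\times r}$ and $b:\mathbb R^d\to\mathbb R^d$ are globally Lipschitz.

**A2.** The kernel $K$ is $\mathcal C^1$ on $(0,\infty)$, and there is a locally integrable $L$ with $L\star K=1$ on $(0,\infty)$. On $(0,T]$ we have $|K|\le CK_0$, $|K'|\le C|K_0'|$ and $|L|\le CL_0$.

The lower bounds require ellipticity.

**A3.** The matrix $\Sigma=aa^*$ satisfies $\Sigma(x)\ge c\,\mathrm{Id}$ for some $c>0$ and all $x$.

Under A3, the right inverse $a^+=a^*\Sigma^{-1}$ is bounded and continuous. The last assumption is used only for the exact constant.

**A4.** As $u\downarrow0$, $K(u)/K_0(u)\to1$ and $L(u)/L_0(u)\to1$.

Assumptions A2 and A4 hold for $K=K_0$. They also hold for $K=K_0+K_0\star G$ with $G\in\mathcal C^1([0,\infty))$, by the proof of [8, Proposition 6.3].

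We write $\|\cdot\|_p$ for the norm of $\mathbf L^p(\Omega)$, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the $\mathbf L^2$ norm and inner product of deterministic functions. Constants $c,C$ may change from line to line and never depend on $\varepsilon,h\in(0,1]$.

Under A1 and A2, equation (1) has a unique continuous solution, and $Z=L\star(X-x_0)$. Let $X^0$ be the solution for $\varepsilon=0$. For each $p\ge1$, by [8, Section 2 and Lemma 4.8],

$$\|X_t\|_p\le C,\qquad\|X_t-X_s\|_p\le C|t-s|^\gamma,\qquad\|X_t-X_t^0\|_p\le C\varepsilon. \tag{2}$$

Let $\mathcal G_h=\sigma(X_{jh}:0\le jh\le T)$ and $\varphi_h(s)=h\lfloor s/h\rfloor$. The scheme of [8] is $Z^{(h)}_t=\int_0^tL(t-s)(X_{\varphi_h(s)}-x_0)\,ds$. By Propositions 3.3 and 3.4 and Lemma 3.5 of [8], its error is

$$Z_t-Z_t^{(h)}=\int_0^Te_{h,t}(s)\,dZ_s,\qquad e_{h,t}(s)=\mathbf 1_{s<t}\Big(1-\int_s^tL(t-y)K(\varphi_h(y)-s)\,dy\Big), \tag{3}$$

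and, with $\{\cdot\}$ the fractional part,

$$|e_{h,t}(s)|\le C\Big(1+\frac{|t-s|}h\Big)^{-\alpha}\big(1-\{s/h\}\big)^{\alpha-1},\qquad\|e_{h,t}\|\le Ch^{1/2}. \tag{4}$$

## 3 Lower bound for the inversion of a rough operator

### 3.1 Main results

The reconstructions below may depend on $a$, $b$, $K$ and $\varepsilon$. In the first theorem they may also use the whole path outside one interval of length $h$.

**Theorem 3.1.** *Assume A1–A3. There exists $c>0$ such that, for all $\varepsilon,h\in(0,1]$, all $t\in(0,T]$ and every random vector $F$ measurable with respect to $\mathcal G_h\vee\sigma(X_s:s\notin(t-h,t))$,*

$$\mathbb P\big(|Z_t-F|\ge c\,\varepsilon\sqrt{t\wedge h}\big)\ge1/3 .$$

A *sequential reconstruction with $n$ observations* is a process $F_t=F(t,X_{T_1},\dots,X_{T_n})$, where $F$ is measurable, $T_1\in[0,T]$ is deterministic, and $T_{j+1}\in[0,T]$ is a measurable function of $X_{T_1},\dots,X_{T_j}$. The times need not be increasing.

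**Theorem 3.2.** *Assume A1–A3. There exists $c>0$ such that, for all $\varepsilon\in(0,1]$ and $n\ge1$, every sequential reconstruction with $n$ observations satisfies*

$$\int_0^T\mathbb E|Z_t-F_t|\,dt\ge c\,\varepsilon n^{-1/2}.$$

**Remark 3.3.** Thus the term $\varepsilon h^{1/2}$ in the upper bound of [8] cannot be improved in any $\mathbf L^p$. The term $h^\alpha$ can: Lemma 6.2 replaces it by $h$. Hence $Z_t^{(h)}$ has the optimal order whenever $h\le t\wedge\varepsilon^2$.

### 3.2 Construction of a coupling

We shall use the following bound. If $\|f\|_{\mathbf L^1}\le A\ell$ and $\|f\|\le A\ell^{1/2}$, then

$$\|L_0\star f\|\le\|L_0\mathbf 1_{(0,\ell)}\|_{\mathbf L^1}\|f\|+\|L_0\mathbf 1_{(\ell,\infty)}\|\,\|f\|_{\mathbf L^1}\le CA\ell^{1-\gamma}. \tag{5}$$

**Proposition 3.4.** *Assume A1–A3. Let $I=[s_0,s_0+\ell]\subset[0,T]$ with $\ell\le1$. Let $\psi\in\mathcal C^1(\mathbb R)$ vanish outside $I$ and satisfy $|\psi'|\le M\ell^{\gamma-1}$. Let $\zeta$ be an $\mathcal F_{s_0}$-measurable vector of $\mathbb R^d$ with moments of all orders.*

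*Then there exist an adapted process $V$, continuous on $[s_0,T]$, and a progressively measurable process $u$, such that*

$$\widetilde X=X+\varepsilon\psi V$$

*solves (1) with $dB_s$ replaced by $dB_s+u_s\,ds$. Moreover,*

$$\sup_{s\in I}\|V_s-\zeta\|_2\le C\ell^\gamma\|\zeta\|_2,\qquad\mathbb E\int_0^T|u_s|^2ds\le C\|\zeta\|_2^2, \tag{6}$$

$$\mathbb E\int_0^T\big|u_s-(L\star\psi')(s)\,a^+(\widetilde X_s)\zeta\big|^2ds\le C\ell^{2\gamma}\|\zeta\|_2^2, \tag{7}$$

*where $C$ depends only on $M$ and on the model.*

*Proof.* Set

$$G(s,v)=\frac{a(X_s+\varepsilon\psi(s)v)-a(X_s)}{\psi(s)}\quad\text{if }\psi(s)\neq0,$$

and $G(s,v)=0$ otherwise. This function is Lipschitz in $v$, with a constant independent of $\psi$ and $\varepsilon$, and $G(s,0)=0$. Let $V=0$ before $s_0$, and let $V$ solve

$$V_t=\zeta+\int_{s_0}^tK(t-s)G(s,V_s)\,dB_s,\qquad t\in[s_0,T].$$

For $p\ge2$ and $\lambda$ large, the Picard map is a contraction for the norm $\sup_te^{-\lambda t}\|V_t\|_p$. So $V$ exists and $\|V_t\|_p\le C\|\zeta\|_p$. It has a continuous version by A2 and Kolmogorov's criterion. The process $G_s=G(s,V_s)$ vanishes outside $I$ and satisfies $\|G_s\|_2\le C\|\zeta\|_2$. The Itô isometry then gives the first part of (6).

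Since $\psi(s)G_s=a(\widetilde X_s)-a(X_s)$, we have

$$\psi(t)V_t=\psi(t)\zeta+\int_0^tK(t-s)\big(a(\widetilde X_s)-a(X_s)\big)dB_s+\int_0^tk(t,s)G_s\,dB_s, \tag{8}$$

where $k(t,s)=K(t-s)(\psi(t)-\psi(s))$. The key point is that the last term is absolutely continuous in $t$. Indeed, $k(s+,s)=0$ and

$$\partial_tk(t,s)=K'(t-s)(\psi(t)-\psi(s))+K(t-s)\psi'(t).$$

By A2, $|\partial_tk(t,s)|\le C\ell^{\gamma-1}(t-s)^{\alpha-1}$. If $s\in I$ and $t\ge s_0+2\ell$, then $\psi(t)=\psi'(t)=0$, so $|\partial_tk(t,s)|\le C\ell^\gamma(t-s_0)^{\alpha-2}$. Hence $D_t=\int_0^t\partial_tk(t,s)G_s\,dB_s$ is well defined, vanishes before $s_0$, and satisfies

$$\|D_t\|_2\le C\|\zeta\|_2\,\ell^{2\gamma-1}\Big(1+\frac{t-s_0}\ell\Big)^{\alpha-2},\qquad t\ge s_0. \tag{9}$$

This bound is integrable. By the stochastic Fubini theorem, the last term of (8) equals $\int_0^tD_s\,ds$.

Put $w=L\star(\psi'\zeta+D)$. As $K\star L=1$, we have $K\star w(t)=\psi(t)\zeta+\int_0^tD_s\,ds$. Now define

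$$u_s=a^+(\widetilde X_s)\Big(w_s-\frac{b(\widetilde X_s)-b(X_s)}\varepsilon\Big).$$

Multiplying (8) by $\varepsilon$ and adding (1) shows that $\widetilde X$ solves the stated equation.

It remains to bound the three parts of $u$. By (5), $\|L\star\psi'\|_{\mathbf L^2(0,T)}\le C$. By Minkowski's inequality, (5), (9) and $\alpha<1$,

$$\mathbb E\int_0^T|L\star D(s)|^2ds\le C\ell^{2\gamma}\|\zeta\|_2^2 .$$

Finally $\varepsilon^{-1}|b(\widetilde X)-b(X)|\le C|\psi V|$, and $\mathbb E\int|\psi V|^2ds\le C\ell^{2\gamma+1}\|\zeta\|_2^2$. This proves (7) and the second part of (6). ∎

For $R>0$, let $\nu=\inf\{t:\int_0^t|u_s|^2ds\ge R\}\wedge T$ and

$$\mathcal E=\exp\Big(-\int_0^\nu u_s^*\,dB_s-\frac12\int_0^\nu|u_s|^2ds\Big).$$

**Lemma 3.5.** *In the setting of Proposition 3.4, we have $\mathbb E\mathcal E=1$ and $\mathbb E\mathcal E^2\le e^R$. For every measurable function $\Phi$ of the path with $|\Phi|\le1$,*

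$$\big|\mathbb E\Phi(X)-\mathbb E[\mathcal E\,\Phi(\widetilde X)]\big|\le2e^{R/2}\,\mathbb P\Big(\int_0^T|u_s|^2ds\ge R\Big)^{1/2}.$$

*Proof.* The first two claims follow from $\int_0^\nu|u_s|^2ds\le R$. Under $\mathcal E\cdot\mathbb P$, the process $B_t+\int_0^{t\wedge\nu}u_s\,ds$ is a Brownian motion. Let $X'$ be the solution of (1) driven by it. Uniqueness in law gives $\mathbb E[\mathcal E\,\Phi(X')]=\mathbb E\Phi(X)$. Pathwise uniqueness up to $\nu$ gives $X'=\widetilde X$ on $\{\nu=T\}$. We conclude by the Cauchy–Schwarz inequality. ∎

### 3.3 Proof of Theorems 3.1 and 3.2

Let $\ell\le t\wedge1$, $s_0=t-\ell$ and $y_*\in[0,1]$. For small $\eta>0$, choose a $\mathcal C^1$ function $\chi:\mathbb R\to[0,1]$ with $|\chi'|\le C/\eta$ such that:

- $\chi=0$ outside $(0,1)$ and within distance $\eta/2$ of $\{0,y_*,1\}$;
- $\chi=1$ at the points of $(0,1)$ at distance at least $\eta$ from $\{0,y_*,1\}$.

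Set

$$\psi(s)=\ell^{1/2}K(s-s_0)\,\chi\big((s-s_0)/\ell\big).$$

Since $L\star K(\ell)=1$,

$$\big|\ell^{-1/2}L\star\psi(t)-1\big|\le C\int_0^1(1-\chi(y))(1-y)^{-\alpha}y^{\alpha-1}dy .$$

We fix $\eta$, independently of $y_*$ and $\ell$, so that this is at most $1/2$. By A2, $|\psi'|\le M\ell^{\gamma-1}$ with a fixed $M$.

Apply Proposition 3.4 with a deterministic $\zeta$ of norm $\delta$. By (6) and Lemma 3.5, every measurable set $A$ of paths satisfies

$$|\mathbb P(X\in A)-\mathbb P(\widetilde X\in A)|\le(e^R-1)^{1/2}+Ce^{R/2}R^{-1/2}\delta\le1/8, \tag{10}$$

once $R$ and then $\delta$ are fixed small enough.

The process $\widetilde Z=L\star(\widetilde X-x_0)$ satisfies

$$\widetilde Z_t-Z_t=\varepsilon\,(L\star\psi)(t)\,\zeta+\varepsilon\,L\star\big(\psi(V-\zeta)\big)(t).$$

The first term has norm at least $\varepsilon\delta\ell^{1/2}/2$. By (6), the second has $\mathbf L^2$ norm at most $C\varepsilon\delta\ell^{1/2+\gamma}$. Hence there is $\ell_0\in(0,1]$ such that, for $\ell\le\ell_0$,

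$$\mathbb P\big(|\widetilde Z_t-Z_t|\ge\varepsilon\delta\ell^{1/2}/4\big)\ge7/8. \tag{11}$$

Let $F$ be any measurable function of the path, and let $A$ be the set of paths $x$ with $|L\star(x-x_0)(t)-F(x)|\ge\varepsilon\delta\ell^{1/2}/8$. If the event in (11) occurs and $F(\widetilde X)=F(X)$, then $X$ or $\widetilde X$ belongs to $A$. With (10), this gives

$$2\,\mathbb P\big(|Z_t-F(X)|\ge\varepsilon\delta\ell^{1/2}/8\big)\ge\frac34-\mathbb P\big(F(\widetilde X)\ne F(X)\big). \tag{12}$$

For Theorem 3.1, take $\ell=\ell_0(t\wedge h)$. The interval $(t-\ell,t)$ contains at most one grid point, and we choose $y_*$ so that $\psi$ vanishes there. Then $F(\widetilde X)=F(X)$, and (12) gives the result.

For Theorem 3.2, take $\ell=\min(\ell_0,T/4)/n$ and $t\ge\ell$. Suppose that none of the times $T_j$ selected for $X$ lies in $(t-\ell,t)$. By induction on $j$, the same times are selected for $\widetilde X$, and the same values are observed. So the last probability in (12) is at most $\sum_j\mathbb P(t-\ell<T_j<t)$, whose integral in $t$ is at most $n\ell\le T/4$. The right-hand side of (12) therefore has integral at least $5T/16$ over $[\ell,T]$. Markov's inequality ends the proof. ∎

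## 4 Efficient reconstruction

Let $\mathcal S_h\subset\mathbf L^2(0,T)$ be the span of the functions $K(jh-\cdot)$, $0<jh\le T$. Write the orthogonal decomposition

$$\mathbf 1_{[0,t]}=\sum_jc_j(t)K(jh-\cdot)+\rho_{h,t},\qquad\rho_{h,t}\perp\mathcal S_h,$$

and define

$$\widehat Z_t=\sum_jc_j(t)(X_{jh}-x_0),\qquad\beta_h(t)=\int_0^T\rho_{h,t}(s)\,b(X_s^0)\,ds .$$

The weights are the kriging weights of the Gaussian model $a=\mathrm{Id}$, $b=0$. They do not depend on $a$, $b$ or $\varepsilon$. In the general model,

$$Z_t-\widehat Z_t=\int_0^T\rho_{h,t}(s)\,dZ_s. \tag{13}$$

By (3), $\mathbf 1_{[0,t]}-e_{h,t}\in\mathcal S_h$. Hence

$$e_{h,t}-\rho_{h,t}\in\mathcal S_h,\qquad\|\rho_{h,t}\|\le\|e_{h,t}\|\le Ch^{1/2}. \tag{14}$$

For $0<|\omega|<\pi$, put $\omega_k=\omega+2\pi k$ and $S_p(\omega)=\sum_{k\in\mathbb Z}|\omega_k|^{-p}$. With principal values of the powers, define the 1-periodic function

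$$v_\alpha(\tau)=\frac1{2\pi}\int_{-\pi}^\pi\Bigg[S_2(\omega)-\frac{\big|\sum_k(\mathrm i\omega_k)^{-1}(-\mathrm i\omega_k)^{-\alpha}e^{2\pi\mathrm ik\tau}\big|^2}{S_{2\alpha}(\omega)}\Bigg]d\omega . \tag{15}$$

By Parseval's identity, its mean over a period is

$$\bar v_\alpha=\frac1{2\pi}\int_{-\pi}^\pi\Big[S_2(\omega)-\frac{S_{2+2\alpha}(\omega)}{S_{2\alpha}(\omega)}\Big]d\omega .$$

### 4.1 Asymptotic results

We denote by $\mathcal W_2$ the quadratic Wasserstein distance.

**Theorem 4.1.** *Assume A1–A4 and fix $t\in(0,T)$. Then $|\beta_h(t)|\le Ch$. As $h\to0$, uniformly in $\varepsilon\in(0,1]$, the variable*

$$\xi_h=\frac{Z_t-\widehat Z_t-\beta_h(t)}{\varepsilon\sqrt h}$$

*satisfies*

$$\mathbb E\Big[\mathcal W_2^2\Big(\mathcal L(\xi_h\mid\mathcal G_h),\ \mathcal N\big(0,v_\alpha(t/h)\Sigma(X_t)\big)\Big)\Big]\longrightarrow0 .$$

Let $\mathcal R_h(t)$ be the infimum of $\mathbb E|Z_t-F|^2$ over all $\mathcal G_h$-measurable $F$.

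**Corollary 4.2.** *Assume A1–A4. As $h\to0$, uniformly in $\varepsilon\in(0,1]$,*

$$\mathcal R_h(t)=\varepsilon^2h\big(v_\alpha(t/h)\,\mathbb E\operatorname{tr}\Sigma(X_t)+o(1)\big)\quad\text{for each }t\in(0,T),$$

$$\int_0^T\mathcal R_h(t)\,dt=\varepsilon^2h\Big(\bar v_\alpha\int_0^T\mathbb E\operatorname{tr}\Sigma(X_t)\,dt+o(1)\Big).$$

*The mean square error of $\widehat Z$ has the same expansions if $h=o(\varepsilon^2)$, and in particular if $\varepsilon$ is fixed.*

**Proposition 4.3.**

1. *For $\alpha\in(1/2,1)$ and $\tau\in[0,1]$, we have $v_\alpha(\tau)>\tau(1-\tau)$. In particular $\bar v_\alpha>1/6$.*
2. *As $\alpha\downarrow1/2$, $\pi^2(2\alpha-1)^2v_\alpha(\tau)\to1$ uniformly in $\tau$.*
3. *Assume A1–A4 and fix $\varepsilon\in(0,1]$ and $t\in(0,T)$. Then $\liminf_{h\to0}\mathbb E|Z_t-Z_t^{(h)}|^2/\mathcal R_h(t)>1$.*

**Remark 4.4.** Fix $\varepsilon$ and let $\tau=\{t/h\}$. By the Itô isometry, linear interpolation of $(Z_{jh})_j$ has mean square error $\varepsilon^2h\big(\tau(1-\tau)\,\mathbb E\operatorname{tr}\Sigma(X_t)+o(1)\big)$ at time $t$. So under A1–A4, the comparison which motivates the conjecture of [8] holds strictly, at every position of $t$ in its sampling interval.

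### 4.2 Proofs of the asymptotic results

Fix $t\in(0,T)$ and put $j_h=\lfloor t/h\rfloor$, $\tau_h=t/h-j_h$. By compactness, it suffices to work along a sequence $h\to0$ with arbitrary $\varepsilon=\varepsilon_h$ and $\tau_h\to\tau\in[0,1]$.

#### 4.2.1 The limit projection problem

Let $\kappa=K_0-K_0(\cdot-1)$, which belongs to $\mathbf L^1\cap\mathbf L^2$. Define the closed subspace

$$\mathcal H=\{f\in\mathbf L^2(\mathbb R):\ \kappa\star f(j)=0\text{ for all }j\in\mathbb Z\}.$$

For $\Psi\in\mathcal D=\mathcal C_c^\infty(\mathbb R\setminus\mathbb Z)$, put $\phi_\Psi=L_0\star\Psi'$. This function is in $\mathbf L^2$ by (5), and $K_0\star\phi_\Psi=\Psi$. Hence $\phi_\Psi\in\mathcal H$. By Lemma 6.1, these functions are dense in $\mathcal H$.

Set

$$e_\tau(x)=\mathbf 1_{x<\tau}\Big(1-\int_x^\tau L_0(\tau-y)K_0(\lfloor y\rfloor-x)\,dy\Big).$$

It belongs to $\mathbf L^2(\mathbb R)$, by (4) for $K=K_0$ and scaling. Let $q_\tau$ be its orthogonal projection on $\mathcal H$. As $\Psi$ vanishes on $\mathbb Z$, Fubini's theorem gives

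$$\langle q_\tau,\phi_\Psi\rangle=\langle e_\tau,\phi_\Psi\rangle=\int_{-\infty}^\tau\phi_\Psi(x)\,dx=L_0\star\Psi(\tau). \tag{16}$$

**Lemma 4.5.** *The function $v_\alpha$ is finite and continuous, and $\|q_\tau\|^2=v_\alpha(\tau)$ for $\tau\in[0,1]$.*

*Proof.* We use the periodization argument which is standard in prediction from a lattice [4, 16]. Let $\hat f(\omega)=\int e^{-\mathrm i\omega x}f(x)\,dx$, and consider the vectors of $\ell^2(\mathbb Z)$

$$\mathbf p(\omega)=\big((-\mathrm i\omega_k)^{-1}e^{-\mathrm i\omega_k\tau}\big)_k,\qquad\mathbf s(\omega)=\big((-\mathrm i\omega_k)^{-\alpha}\big)_k .$$

We have $\hat\kappa(\omega)=(1-e^{-\mathrm i\omega})(\mathrm i\omega)^{-\alpha}$, and the numbers $\kappa\star f(j)$ are the Fourier coefficients of the periodization of $\hat\kappa\hat f$. Thus $f\in\mathcal H$ if and only if $(\hat f(\omega_k))_k\perp\mathbf s(\omega)$ for almost every $\omega$.

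Let $\mathbf p^\perp$ be the component of $\mathbf p$ orthogonal to $\mathbf s$. The integrand in (15) is $|\mathbf p^\perp|^2$. It is continuous in $\tau$, and

$$|\mathbf p^\perp|^2\le|\mathbf p-(\mathbf p_0/\mathbf s_0)\mathbf s|^2\le C(1+|\omega|^{2\alpha-2}).$$

This bound is integrable, so $v_\alpha$ is finite and continuous.

Define $q$ by $\hat q(\omega_k)=\mathbf p_k^\perp(\omega)$. It belongs to the complexification of $\mathcal H$, and $\|q\|^2=v_\alpha(\tau)$. Since $\hat\phi_\Psi=(\mathrm i\omega)^\alpha\hat\Psi$,

$$L_0\star\Psi(\tau)=\frac1{2\pi}\int_{\mathbb R}(\mathrm i\omega)^{\alpha-1}\hat\Psi(\omega)e^{\mathrm i\omega\tau}d\omega=\frac1{2\pi}\int_{-\pi}^\pi\sum_k\hat\phi_\Psi(\omega_k)\overline{\mathbf p_k(\omega)}\,d\omega .$$

As $\phi_\Psi\in\mathcal H$, we may replace $\mathbf p$ by $\mathbf p^\perp$, which gives $\langle\phi_\Psi,q\rangle$. By (16) and density, $q=q_\tau$. ∎

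Let $\bar e_h(x)=e_{h,t}((j_h+x)h)$ and $\bar\rho_h(x)=\rho_{h,t}((j_h+x)h)$ on $U_h=(-j_h,T/h-j_h)$. We extend both by zero.

**Lemma 4.6.** *Assume A2 and A4. Then $\bar e_h\to e_\tau$ and $\bar\rho_h\to q_\tau$ in $\mathbf L^2(\mathbb R)$. Moreover, $e_{h,t}$ and $\rho_{h,t}$ have $\mathbf L^1$ norm $o(h^{1/2})$.*

*Proof.* Put $K_h(x)=h^{1-\alpha}K(hx)$ and $L_h(x)=h^\alpha L(hx)$. They satisfy $K_h\star L_h=1$ and the bounds of A2 on $(0,T/h]$. By A4 they converge pointwise to $K_0$ and $L_0$. From (3) we get $\bar e_h\to e_\tau$ almost everywhere. By (4), $|\bar e_h(x)|\le C(1+|x|)^{-\alpha}(1-\{x\})^{\alpha-1}$, so the convergence holds in $\mathbf L^2$.

For $j\in\mathbb Z$ and $\Psi\in\mathcal D$, dominated convergence also gives, in $\mathbf L^2$,

$$\big(K_h(j-\cdot)-K_h(j-1-\cdot)\big)\mathbf 1_{U_h}\to\kappa(j-\cdot),\qquad\phi_h:=(L_h\star\Psi')\mathbf 1_{U_h}\to\phi_\Psi. \tag{17}$$

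The tail of the first sequence is controlled by the bound on $K'$. The second sequence is dominated by $CL_0\star|\Psi'|$.

By (14), $\bar\rho_h$ is bounded in $\mathbf L^2$. Let $q$ be a weak limit point. For small $h$, the first function in (17) belongs to the rescaled space $\mathcal S_h$, so it is orthogonal to $\bar\rho_h$. Hence $q\in\mathcal H$.

The function $\phi_h$ is orthogonal to the rescaled space $\mathcal S_h$, because $K_h\star L_h\star\Psi'=\Psi$ vanishes on $\mathbb Z$. By (14), $\langle\bar e_h-\bar\rho_h,\phi_h\rangle=0$, so $\langle e_\tau-q,\phi_\Psi\rangle=0$. By density, $q=q_\tau$. The convergence is strong because

$$\|\bar\rho_h\|^2=\langle\bar\rho_h,\bar e_h\rangle\to\langle q_\tau,e_\tau\rangle=\|q_\tau\|^2 .$$

Finally, for every $m>0$, the Cauchy–Schwarz inequality gives

$$\|\rho_{h,t}\|_{\mathbf L^1}\le h\sqrt{2m}\,\|\bar\rho_h\|+\sqrt{Th}\,\|\bar\rho_h\mathbf 1_{|x|>m}\| .$$

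Divide by $\sqrt h$, and let $h\to0$ and then $m\to\infty$. The same argument applies to $e_{h,t}$. ∎

#### 4.2.2 Asymptotic independence from the sample

By Lévy's theorem, $W_s=\int_0^s\Sigma^{-1/2}(X_y)a(X_y)\,dB_y$ is a $d$-dimensional Brownian motion. Fix $\Psi\in\mathcal D$ supported in $[-m,m]$, with $m$ an integer. Write $\phi=\phi_\Psi$, $s_0=(j_h-m)h$ and

$$N_h=h^{-1/2}\int_{s_0}^T\phi(s/h-j_h)\,dW_s .$$

**Lemma 4.7.** *Assume A1–A4. Then $\mathcal W_2\big(\mathcal L(N_h\mid\mathcal G_h),\mathcal N(0,\|\phi\|^2\mathrm{Id})\big)\to0$ in $\mathbf L^p$ for every finite $p$.*

*Proof.* We use a change of measure as in the proof of Hájek's convolution theorem [10]. Fix $\lambda\in\mathbb R^d$ and apply Proposition 3.4 with

$$\ell=2mh,\qquad\psi(s)=h^\gamma\Psi(s/h-j_h),\qquad\zeta=\Sigma^{1/2}(X_{s_0})\lambda .$$

Then $\widetilde X$ and $X$ agree on the grid, and $L\star\psi'(s)=h^{-1/2}\phi_h(s/h-j_h)$. Let

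$$u_s^0=h^{-1/2}\phi(s/h-j_h)\,a^+(X_s)\Sigma^{1/2}(X_s)\lambda .$$

For $s=(j_h+x)h$, consider the matrix $a^+(\widetilde X_s)\Sigma^{1/2}(X_{s_0})-a^+(X_s)\Sigma^{1/2}(X_s)$. It is bounded in $\mathbf L^4$, uniformly in $x$ and $h$. For fixed $x>-m$, it tends to zero in probability by (2) and (6), and hence in $\mathbf L^2$. By dominated convergence with respect to $\phi(x)^2dx$, together with (7) and (17),

$$\mathbb E\int_0^T|u_s-u_s^0|^2ds\to0 .$$

Moreover $\int_0^T(u_s^0)^*dB_s=\lambda^*N_h$ and $\int_0^T|u_s^0|^2ds\to|\lambda|^2\|\phi\|^2$.

Take $R>|\lambda|^2\|\phi\|^2$. Then $\mathbb P(\int_0^T|u_s|^2ds\ge R)\to0$, and

$$\mathcal E-\exp\big(-\lambda^*N_h-\tfrac12|\lambda|^2\|\phi\|^2\big)\to0$$

in probability. Both terms are bounded in $\mathbf L^2$, so the convergence holds in $\mathbf L^1$.

If $\Phi$ depends only on the values on the grid, then $\Phi(\widetilde X)=\Phi(X)$. Taking the supremum over such $\Phi$ in Lemma 3.5 gives $\mathbb E[\mathcal E\mid\mathcal G_h]\to1$ in $\mathbf L^1$. Therefore

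$$\mathbb E\big[e^{-\lambda^*N_h}\mid\mathcal G_h\big]\to e^{|\lambda|^2\|\phi\|^2/2}\quad\text{in }\mathbf L^1 .$$

Every subsequence has a further subsequence along which this holds almost surely for all $\lambda\in\mathbb Q^d$, and then for all $\lambda$ by convexity. Convergence of Laplace transforms on $\mathbb R^d$ implies weak convergence and convergence of second moments. So the Wasserstein distance tends to zero in probability. It is at most $C+\mathbb E[|N_h|^2\mid\mathcal G_h]^{1/2}$, which is bounded in every $\mathbf L^p$. ∎

#### 4.2.3 Proof of Theorem 4.1 and Corollary 4.2

The bound on $\beta_h(t)$ is in Lemma 6.2. By (13),

$$\xi_h=h^{-1/2}\int_0^T\rho_{h,t}(s)\Sigma^{1/2}(X_s)\,dW_s+\frac1{\varepsilon\sqrt h}\int_0^T\rho_{h,t}(s)\big(b(X_s)-b(X_s^0)\big)ds. \tag{18}$$

The second term tends to zero in $\mathbf L^2$, by (2) and Lemma 4.6. Take $\phi$, $s_0$ and $N_h$ as above. The Itô isometry, Lemma 4.6, (2) and dominated convergence give

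$$\limsup_{h\to0}\|\xi_h-\Sigma^{1/2}(X_{s_0})N_h\|_2\le C\|q_\tau-\phi\| . \tag{19}$$

We now use three comparisons, each in the $\mathbf L^2$ norm of the distance $\mathcal W_2$.

- For any $\xi,\xi'$, the distance between $\mathcal L(\xi\mid\mathcal G_h)$ and $\mathcal L(\xi'\mid\mathcal G_h)$ is at most $\|\xi-\xi'\|_2$. We apply this to the two variables in (19).
- Since $s_0$ is a grid point, $X_{s_0}$ is $\mathcal G_h$-measurable. By Lemma 4.7, the distance between $\mathcal L(\Sigma^{1/2}(X_{s_0})N_h\mid\mathcal G_h)$ and $\mathcal N(0,\|\phi\|^2\Sigma(X_{s_0}))$ tends to zero.
- By (2) and Lemma 4.5, the distance between the latter law and $\mathcal N(0,v_\alpha(t/h)\Sigma(X_t))$ is at most $C\|q_\tau-\phi\|+o(1)$.

The constants $C$ here do not depend on $\phi$, and $\|q_\tau-\phi\|$ can be made arbitrarily small by Lemma 6.1. This proves the theorem.

The distance $\mathcal W_2$ dominates the difference of the means, and also the difference of the square roots of the second moments. Hence

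$$\mathbb E\big|\mathbb E[\xi_h\mid\mathcal G_h]\big|^2\to0,\qquad\mathbb E|\xi_h|^2-v_\alpha(t/h)\,\mathbb E\operatorname{tr}\Sigma(X_t)\to0 .$$

As $\mathcal R_h(t)=\varepsilon^2h\,\mathbb E|\xi_h-\mathbb E[\xi_h\mid\mathcal G_h]|^2$, the first expansion of the corollary follows.

By (14) and (18), $\|\xi_h\|_2\le C$ uniformly in $t$, so we may integrate this expansion. By (2), the functions $t\mapsto\mathbb E\operatorname{tr}\Sigma(X_t)$, $\varepsilon\in(0,1]$, are bounded and equicontinuous. We may therefore replace $v_\alpha(t/h)$ by $\bar v_\alpha$ in the integral. The last claim holds because $|\beta_h(t)|\le Ch=o(\varepsilon\sqrt h)$ when $h=o(\varepsilon^2)$. ∎

#### 4.2.4 Proof of Proposition 4.3

*1.* Taking in (16) a nonzero $\Psi\ge0$ supported in $(-1,0)$ shows that $q_\tau\ne0$ for all $\tau\in[0,1]$. This settles $\tau=0$ and $\tau=1$.

For $0<\tau<1$, let $I_0=(0,\tau)$, $I_1=(\tau,1)$ and $I_j=(j-1,j)$ for $j\ge2$. Put $w_{n,j}=\int_{I_j}K_0(n-x)\,dx$, and define $c_1,c_2,\dots$ recursively by

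$$\sum_{j=1}^nc_jw_{n,j}=w_{n,0},\qquad n\ge1. \tag{20}$$

We show that all $c_j$ are positive, by an induction of Kaluza's type [11]. Clearly $c_1>0$. The ratio $K_0(n+1-x)/K_0(n-x)$ is strictly decreasing in $x<n$. Let $\theta$ be its value at $x=\tau$. If $c_1,\dots,c_n>0$, then

$$\sum_{j=1}^nc_jw_{n+1,j}<\theta\,w_{n,0}<w_{n+1,0},$$

so $c_{n+1}>0$.

Since $K_0(n-x)$ increases in $x<n$, (20) also gives $\sum_{j\ge1}c_j|I_j|\le\tau$. The function $f=\mathbf 1_{I_0}-\sum_{j\ge1}c_j\mathbf 1_{I_j}$ therefore satisfies

$$\|f\|^2\le\tau+\frac1{1-\tau}\sum_{j\ge1}(c_j|I_j|)^2<\tau+\frac{\tau^2}{1-\tau}=\frac\tau{1-\tau}.$$

By (20), $f\in\mathcal H$. As $e_\tau=1$ on $(0,\tau)$ and $e_\tau=0$ on $(\tau,\infty)$, we have $\langle q_\tau,f\rangle=\langle e_\tau,f\rangle=\tau$. Thus $v_\alpha(\tau)\ge\tau^2/\|f\|^2>\tau(1-\tau)$.

*2.* Put $\delta=2\alpha-1$. Uniformly in $\omega$,

$$A(\omega):=\sum_{k\ne0}|\omega_k|^{-2\alpha}=(\pi\delta)^{-1}+O(1).$$

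The coordinates $k\ne0$ of $\mathbf p(\omega)$ form a vector of bounded norm, so removing them changes $v_\alpha(\tau)^{1/2}$ by $O(1)$. This gives

$$v_\alpha(\tau)^{1/2}=\Big(\frac1\pi\int_0^\pi\frac{A(\omega)\,\omega^{\delta-1}}{1+A(\omega)\,\omega^{1+\delta}}\,d\omega\Big)^{1/2}+O(1).$$

We bound the integral from above by dropping the denominator. We bound it from below by restricting to $\omega\le\delta^2$, where the denominator is $1+O(\delta)$. Both bounds are equivalent to $1/(\pi\delta^2)$.

*3.* By (3), Lemma 4.6 and Corollary 4.2, the ratio tends to $\|e_\tau\|^2/\|q_\tau\|^2$ along our sequence. So it is enough to show that $e_\tau\notin\mathcal H$.

Let $E(\lambda)=\int_{-\infty}^1e^{-\lambda(1-x)}e_\tau(x)\,dx$, which is $O(\lambda^{-1/2})$. We have $K_0(y)=c\int_0^\infty e^{-\lambda y}\lambda^{-\alpha}d\lambda$ for $y>0$. If $e_\tau\in\mathcal H$, the conditions $\kappa\star e_\tau(n+3)=0$ read

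$$\int_0^\infty e^{-n\lambda}\,e^{-\lambda}(1-e^{-\lambda})\lambda^{-\alpha}E(\lambda)\,d\lambda=0,\qquad n\ge0 .$$

The Weierstrass theorem in the variable $e^{-\lambda}$ gives $E=0$, and so $e_\tau=0$. This contradicts $q_\tau\ne0$. ∎

## 5 A degenerate example

Without A3, late observations of $X$ can carry very precise information about the earlier noise. Take $K=K_0$, $\varepsilon=1$, $d=3$, $r=1$, $x_0=0$, and fix $t_1\in(0,T)$. Let

$$b(x)=(0,1,0)^*,\qquad a(x)=(1,0,g(x_2))^*,\qquad g(y)=\Big(t_1-\big(\Gamma(1+\alpha)\,y_+\big)^{1/\alpha}\Big)_+ .$$

Assumptions A1, A2 and A4 hold, and $a$ never vanishes. The second component of $X$ is $t^\alpha/\Gamma(1+\alpha)$, so

$$Z_t=\Big(B_t,\ t,\ \int_0^t(t_1-s)_+\,dB_s\Big)^* .$$

**Theorem 5.1.** *In this model, there are affine functions $F_h$ of $(X_{jh})_{jh\le T}$ such that $\|Z_{t_1}-F_h\|_p=O(h)$ for every finite $p$. In contrast, for $h<T-t_1$ and $\tau=\{t_1/h\}$, the minimal mean square error for $Z_{t_1}$ given $(Z_{jh})_{jh\le T}$ equals $h\,\tau(1-\tau)/(4-3\tau)$.*

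*Proof.* Let $\mathcal V_h\subset\mathbf L^2(0,t_1)$ be the span of the functions $(t_1-s)(jh-s)^{\alpha-1}$, $t_1<jh\le T$. The Wiener integral of an element of $\mathcal V_h$ is a linear function of the sample of the third component of $X$. For the first claim, it is therefore enough to show that $\operatorname{dist}(f,\mathcal V_h)=O(h)$ for $f(s)=1$ and for $f(s)=t_1-s$.

Put $t_2=(t_1+T)/2$ and $R=(t_2-t_1)/2$. The map $w\mapsto(t_1-\cdot)(w-\cdot)^{\alpha-1}\in\mathbf L^2(0,t_1)$ is holomorphic near the disc $|w-t_2|\le R$. Interpolate it by a polynomial in $w$ at the $n\ge c/h$ grid points within distance $R/8$ of $t_2$. The coefficients of this polynomial are in $\mathcal V_h$. By Hermite's remainder formula, the error on $|w-t_2|\le R/8$ is at most $C(2/7)^n$.

Apply Cauchy's estimate to the $k$-th Taylor coefficient at $t_2$. Since $\big|\binom{\alpha-1}k\big|\ge(1-\alpha)^k$, we obtain

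$$\operatorname{dist}\big((t_1-s)(t_2-s)^{\alpha-1-k},\mathcal V_h\big)\le C^{k+1}(2/7)^n,\qquad k\ge0 .$$

Set $z=1/(t_2-s)$. It ranges over a compact interval $J=[z_0,z_1]\subset(0,\infty)$, and the function above is $z_1^{-1}z^{-\alpha}(z_1-z)z^k$. Let $Q$ be a polynomial of degree at most $2m$ with $Q(z_1)=0$. The absolute values of the coefficients of $Q(z)/(z_1-z)$ have sum at most $C^{m+1}\sup_J|Q|$, by Bernstein's growth inequality and Cauchy's estimate. Taking $m=\lfloor c'/h\rfloor$ with $c'$ small, we get

$$\operatorname{dist}\big(z^{-\alpha}Q(z),\mathcal V_h\big)\le C2^{-n}\sup_J|Q|. \tag{21}$$

Write $f=z^{-\alpha}\tilde f(z)$, with $\tilde f$ smooth on $J$. By Jackson's theorem, there is a polynomial $A$ of degree at most $m$ with $\sup_J|A-\tilde f|\le C/m$. Let $P_k$ be the Legendre polynomials of $J$, normalized by $P_k(z_1)=1$, and consider the classical endpoint kernel

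$$P=(m+1)^{-2}\sum_{k=0}^m(2k+1)P_k .$$

It satisfies $P(z_1)=1$, $|P|\le1$ on $J$, and $\int_JP^2=|J|(m+1)^{-2}$. The polynomial $Q=A(1-P)$ vanishes at $z_1$, is bounded on $J$ uniformly in $m$, and satisfies $\|Q-\tilde f\|_{\mathbf L^2(J)}\le C/m$. With (21), this gives $\operatorname{dist}(f,\mathcal V_h)=O(h)$.

For the second claim, the sample of $Z$ determines the last two components of $Z_{t_1}$. The process $Z$ is Gaussian with independent increments. So the conditional variance of $B_{t_1}$ is $h$ times the squared distance, in $\mathbf L^2(0,1)$, from $\mathbf 1_{(0,\tau)}$ to the span of $1$ and $(\tau-x)_+$. This is zero if $\tau=0$. Otherwise the squared distance equals

$$\tau(1-\tau)-\frac{\big(\tau^2(1-\tau)/2\big)^2}{\tau^3/3-\tau^4/4}=\frac{\tau(1-\tau)}{4-3\tau}.\qquad∎$$

Thus Theorem 3.1 and the comparison of Remark 4.4 both fail without A3. The example concerns a single time, and it does not decide whether Theorem 3.2 extends to degenerate models with nontrivial noise.

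## 6 Appendix

**Lemma 6.1.** *The set $\{\phi_\Psi:\Psi\in\mathcal D\}$ is dense in $\mathcal H$.*

*Proof.* We use the usual truncation argument for fractional Sobolev spaces. For $f\in\mathbf L^2(\mathbb R)$, put

$$F(x)=\int\big(K_0(x-y)-K_0(-y)\big)f(y)\,dy .$$

By the Cauchy–Schwarz inequality, $F$ is globally $\gamma$-Hölder. The Fourier transform of $F(\cdot+\delta)-F$ is $(e^{\mathrm i\omega\delta}-1)(\mathrm i\omega)^{-\alpha}\hat f(\omega)$. By Plancherel's theorem,

$$[F]^2:=\iint\frac{|F(x+\delta)-F(x)|^2}{|\delta|^{1+2\alpha}}\,dx\,d\delta=c_\alpha\|f\|^2$$

with $0<c_\alpha<\infty$. If $f=\phi_\Psi$, then $F=\Psi$. If $f\in\mathcal H$, then $F$ vanishes on $\mathbb Z$. So we have to approximate such an $F$ by elements of $\mathcal D$ for the seminorm $[\cdot]$.

Let $\theta_n$ be the odd function equal to $\min((y-1/n)_+,n)$ for $y\ge0$. It is 1-Lipschitz, so $[\theta_n\circ F-F]\to0$ by dominated convergence. We may thus assume that $F$ is bounded and vanishes near $\mathbb Z$.

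Let $\chi$ be a smooth cutoff equal to one near zero, and $\chi_R=\chi(\cdot/R)$. Then

$$[(1-\chi_R)F]^2\le2\iint(1-\chi_R(x))^2\frac{|F(x+\delta)-F(x)|^2}{|\delta|^{1+2\alpha}}\,dx\,d\delta+2\sup|F|^2\,R^{1-2\alpha}[\chi]^2 .$$

This tends to zero as $R\to\infty$, because $\alpha>1/2$. We may thus assume that $F$ has compact support in $\mathbb R\setminus\mathbb Z$, and we conclude by mollification. ∎

**Lemma 6.2.** *Assume A1 and A2, and let $p\ge1$. For all $t\in[0,T]$,*

$$|\beta_h(t)|\le Ch,\qquad\|Z_t-Z_t^{(h)}\|_p\le C(\varepsilon h^{1/2}+h).$$

*Proof.* For $\delta>0$, put $\Delta(s)=|X^0_{s+\delta}-X^0_s|$. Write $X_s^0=x_0+\int_0^sK(y)b(X^0_{s-y})\,dy$. Since $b(X^0)$ is bounded and $b$ is Lipschitz, we get $\Delta\le C\delta K_0+CK_0\star\Delta$. The $m$-th convolution power of $K_0$ is $s^{m\alpha-1}/\Gamma(m\alpha)$, so iteration gives

$$|X^0_{s+\delta}-X^0_s|\le C\delta s^{\alpha-1}. \tag{22}$$

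Hence $f=b(X^0)$ is absolutely continuous on $[0,T]$, and

$$f=f(T)\mathbf 1_{[0,T]}-\int_0^Tf'(s)\mathbf 1_{[0,s]}\,ds .$$

By (14), $\langle\rho_{h,t},\mathbf 1_{[0,s]}\rangle=\langle\rho_{h,t},\rho_{h,s}\rangle=O(h)$ uniformly in $s$ and $t$. This proves the first bound.

For the second, split the integral in (3) according to

$$dZ_s=\varepsilon a(X_s)\,dB_s+\big(b(X_s)-b(X_s^0)\big)ds+b(X_s^0)\,ds .$$

By (2), (4) and the Burkholder–Davis–Gundy inequality, the first two parts are $O(\varepsilon h^{1/2})$ in $\mathbf L^p$. The third equals $\int_0^tL(t-s)(X_s^0-X^0_{\varphi_h(s)})\,ds$. We have $|X_s^0-X^0_{\varphi_h(s)}|\le ChK_0(s)$, by (22) if $s\ge h$, and by $|X_s^0-x_0|\le Cs^\alpha$ if $s<h$. Since $L_0\star K_0=1$, the third part is $O(h)$. ∎
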